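\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{rmrk}{Remark}

\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{On Restarted SGD with Arbitrary Triggers:\\ Characterizing Convergence and Its Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarted Stochastic Gradient Descent (SGD) resets its learning rate whenever a triggering event occurs. \citet{patel2017} proved that its restart points converge in probability for strongly convex risks with bounded gradient variance, provided that the triggers are independent of the errors. We allow the triggers to depend on the whole observed past, and we find necessary and sufficient conditions on the learning rate for convergence in probability and for almost sure convergence. The results cover strongly convex, Polyak--{\L}ojasiewicz and convex risks, non-monotone learning rates, and noise with a finite moment of any order $q>1$. For the first two classes they also give the exact rate exponents under polynomial learning rates. In particular, some learning rate guarantees almost sure convergence for every trigger if and only if $q>2$ in the strongly convex case, and if and only if $q>(3+\sqrt5)/2$ in the convex case.
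\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD) minimizes a risk $R(\beta)=\E[l(Z,\beta)]$ over $\beta\in\mathbb{R}^d$ by the iteration
\[
\theta_{k+1}=\theta_k-\alpha_k\dot l(Z_{k+1},\theta_k),
\]
where $\dot l$ is the gradient of the loss in $\beta$ and the $Z_k$ are independent copies of $Z$. In this work, a \emph{learning rate} is any positive sequence with
\begin{equation}\label{eq:lr}
\alpha_k\to0\qquad\text{and}\qquad t_k:=\sum_{i<k}\alpha_i\to\infty .
\end{equation}
As the learning rate decays, progress can become very slow. One remedy, explored numerically by \citet{loshchilov2016}, is to reset it from time to time. \citet{patel2017} formulated such restarts with random triggers and proved that the iterates at the restart points converge in probability.

That theorem assumes strong convexity and bounded variance, and it gives neither almost sure convergence nor a rate. It also requires each restart time to be independent of the errors of the run that it ends. Rules that monitor the trajectory, such as the diagnostics and stopping criteria studied by \citet{pesme2020} and \citet{patel2020}, need not have this property.

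Later analyses of restarts obtain rates in expectation for restart times fixed in advance. \citet{li2021} treat cosine learning rates under the Polyak--{\L}ojasiewicz condition, and \citet{elhishi2026} treat weakly convex problems under a Kurdyka--{\L}ojasiewicz inequality. For a single run, \citet{aolaritei2026} study trajectory-adaptive stopping. Also for a single run, \citet{nguyen2026} and \citet{jin2025} identify $\sum_k\alpha_k^q<\infty$ as the sharp condition for almost sure convergence when the noise has $q$ moments. Restarted SGD uses $\alpha_0$ infinitely often, so its step sizes do not tend to zero and these single-run results do not apply to it.

Here we determine exactly when the method of \citet{patel2017} converges. Specifically,
\begin{enumerate}
\item in Section~\ref{sec:restart}, we define two problem classes, admit arbitrary stopping times as triggers, and introduce the sequence that governs convergence;
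\item in Section~\ref{sec:conv}, we give sufficient conditions for convergence in probability and almost surely (Theorem~\ref{thm:suff}), and we show that each is necessary (Theorem~\ref{thm:nec});
\item in Section~\ref{sec:rates}, we deduce exact rate exponents and the exact number of noise moments needed for almost sure convergence under every trigger.
\end{enumerate}
Section~\ref{sec:concl} concludes, and the appendix contains the proofs.

\section{Restarting}\label{sec:restart}
Subsection~\ref{sub:prob} defines the problems and Subsection~\ref{sub:trig} defines the method. Subsection~\ref{sub:mech} describes how convergence can fail.

\subsection{Problem Definitions}\label{sub:prob}
Fix $q>1$. We assume that $l(z,\cdot)$ is differentiable, that $R^*:=\inf R$ is finite, and that $g(\beta):=\nabla R(\beta)=\E[\dot l(Z,\beta)]$ is $L$-Lipschitz. Write $\xi(\beta)=\dot l(Z,\beta)-g(\beta)$ for the noise. Each problem comes with an error function $D$.

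\begin{problem}[Gradient Dominated Problem]\label{prob:pl}
For some $\sigma>0$, one of the following holds:
\begin{enumerate}
\item $R$ is $\sigma$-strongly convex with minimizer $\beta^*$, and $D(\beta)=\norm{\beta-\beta^*}$;
\item $R$ is possibly nonconvex, $\norm{g}^2\ge2\sigma(R-R^*)$, and $D=\sqrt{2(R-R^*)/L}$.
\end{enumerate}
Moreover, $\E\norm{\xi(\beta)}^q\le C(1+D(\beta))^q$ for all $\beta$.
\end{problem}

\begin{problem}[Convex Problem]\label{prob:cvx}
$R$ is convex, its set of minimizers is nonempty and bounded, and $D$ is the distance to this set. Moreover, $\E\norm{\xi(\beta)}^q\le C$ for all $\beta$, and $\sup_k\alpha_k\le1/L$.
\end{problem}

An \emph{instance} consists of a dimension, a loss, a law for $Z$ and a deterministic starting point. The general problem of \citet{patel2017} is the first case of Problem~\ref{prob:pl} with $q=2$ and bounded variance. Problem~\ref{prob:pl} also contains the linear regression example that motivates that paper, whose variance is unbounded in $\beta$.

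\subsection{Triggers}\label{sub:trig}
Following \citet{patel2017}, let $Z_{j,k}$, for $j\ge0$ and $k\ge1$, be independent copies of $Z$, and set
\[
\theta_{j,k+1}=\theta_{j,k}-\alpha_k\dot l(Z_{j,k+1},\theta_{j,k}),\qquad
\theta_{j+1,0}=\theta_{j,\tau_{j+1}} .
\]
Thus run $j$ lasts $\tau_{j+1}$ steps. With $S_j=\tau_1+\dots+\tau_j$, the $j$th restart point is $\theta_{S_j}:=\theta_{j,0}$. Convergence concerns these points, because each restart is followed by a noisy step of size $\alpha_0$.

Let $\F_{j,k}$ be generated by $Z_{j,1},\dots,Z_{j,k}$, by all $Z_{i,n}$ with $i<j$, and by any auxiliary randomness independent of the data. A \emph{trigger} is a sequence
\[
0=\tau_0<\tau_1<\tau_2<\cdots
\]
in which each $\tau_{j+1}$ is an almost surely finite stopping time for $(\F_{j,k})_{k\ge0}$. Note that $\tau_j\ge j$. We call a trigger \emph{independent} if $\tau_{j+1}$ is independent of $D(\theta_{j,k})$ for each $j\ge0$ and $k\ge1$. The triggers of \citet{patel2017} are independent in this sense.

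\subsection{Mechanisms of Failure}\label{sub:mech}
To treat convergence and rates together, we measure errors against a \emph{scale} $1=w_0\ge w_1\ge\cdots>0$. For Problem~\ref{prob:cvx} we take $w\equiv1$. For Problem~\ref{prob:pl} we allow any scale with
\begin{equation}\label{eq:scale}
w_k/w_{k+1}=1+o(\alpha_k)\qquad\text{and}\qquad \alpha_k^{\kappa}=O(w_{k+1})\ \text{ for some }\kappa\in[0,1/2),
\end{equation}
which includes $w\equiv1$. Define
\begin{equation}\label{eq:A}
Y_j=\frac{D(\theta_{S_j})}{w_{\tau_j}},\qquad
\lambda_k=\frac{\alpha_k}{w_{k+1}},\qquad
A_k=\sum_{i<k}\lambda_i^q\,\phi(t_k-t_{i+1}),
\end{equation}
where, for a parameter $c>0$,
\[
\phi(t)=e^{-ct}\ \text{ for Problem~\ref{prob:pl}},\qquad
\phi(t)=(1+t)^{-q}\ \text{ for Problem~\ref{prob:cvx}}.
\]

The following picture motivates \eqref{eq:A} when $w\equiv1$. Noise with $q$ moments can displace the iterate by $J$ at step $i$ with probability of order $(\alpha_i/J)^q$. The displacement is then undone at an exponential rate in Problem~\ref{prob:pl}, but possibly only at a constant speed in Problem~\ref{prob:cvx}. So $A_k$ measures the chance that some displacement is still visible at step $k$. This suggests two kinds of failure. A trigger can wait for a displacement if $\sum_k\alpha_k^q=\infty$. Even a deterministic trigger meets infinitely many displacements if $\sum_jA_{\tau_j}=\infty$. We show next that both failures occur and that there are no others.

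\section{Convergence}\label{sec:conv}
Subsection~\ref{sub:suff} states the convergence theorem, and Subsection~\ref{sub:nec} states its converse.

\subsection{Sufficient Conditions}\label{sub:suff}
\begin{theorem}\label{thm:suff}
Apply restarted SGD to an instance of Problem~\ref{prob:pl}, with $c=q\sigma/8$, or to an instance of Problem~\ref{prob:cvx}.
\begin{enumerate}
\item If $A_k\to0$, then $Y_j\to0$ in probability for every independent trigger. The hypothesis always holds when $w\equiv1$.
\item If $\sum_k\lambda_k^q<\infty$, then $Y_j\to0$ in probability for every trigger.
\item If $\sum_k\lambda_k^q<\infty$, then, for every trigger, $Y_j\to0$ almost surely on the event $\{\sum_jA_{\tau_j}<\infty\}$.
\end{enumerate}
\end{theorem}

\begin{rmrk}
Part 1 contains the restart theorem of \citet{patel2017}, whose hypothesis is
\[
\alpha_k^2+\sum_{i<k}\alpha_i^2\prod_{n=i+1}^k(1-2\alpha_n\sigma+\alpha_n^2L^2)\to0 .
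\]
All terms are nonnegative, so this forces $\alpha_k\to0$. If $\sum_k\alpha_k$ were finite, the term with a fixed large $i$ would stay bounded away from zero. Hence \eqref{eq:lr} holds.
\end{rmrk}

For $q=2$ and $w\equiv1$, Part 2 says that independence can be dropped under the classical condition of \citet{robbins1951}. Part 3 rests on the requirement that run lengths increase. Run $j$ can be stopped only after step $\tau_j$, so each index of the learning rate is exposed to the trigger in just one run. The total cost of data-dependent triggering over all runs is therefore a single copy of $\sum_k\lambda_k^q$.

The proof compares the error with a moving barrier, using a test function that vanishes below the barrier. The test function is related to the iterate projection of \citet{nguyen2026}. The uniform tail bound that we prove for Problem~\ref{prob:cvx} is in the spirit of \citet{pemantle1999}.

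\subsection{Necessary Conditions}\label{sub:nec}
\begin{theorem}\label{thm:nec}
Fix one of the two problems, $q>1$, a learning rate, a scale and, for Problem~\ref{prob:pl}, any $c>0$.
\begin{enumerate}
\item For every deterministic trigger, there is an instance such that
\[
\Prb[Y_{j+1}\ge1\mid\F_{j,0}]\ge\tfrac16\min\{1,A_{\tau_{j+1}}\}\qquad\text{for all }j\ge0 .
\]
In particular, if $\sum_jA_{\tau_j}=\infty$, then almost surely $Y_j\ge1$ infinitely often.
\item If $\sum_k\lambda_k^q=\infty$, there are an instance and a trigger such that $\Prb[Y_j\ge1]\ge1/3$ for all $j\ge1$.
\end{enumerate}
These instances have $d=2$, losses that are infinitely differentiable in $\beta$, and $\sup_\beta\E\norm{\xi(\beta)}^q<\infty$. For Problem~\ref{prob:pl}, their risk is a quadratic with condition number one.
\end{theorem}

Rare large shocks are also the source of the single-run counterexamples of \citet{nguyen2026} and \citet{jin2025}. We generate the shocks from one fixed loss and identically distributed data, so for $q=2$ the strongly convex examples belong to the general problem of \citet{patel2017}. The trigger in Part 2 does not consult the error. It restarts when it sees an outlying observation.

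\begin{cor}\label{cor:iff}
Fix one of the two problems, $q>1$, a learning rate and a scale. Then $Y_j\to0$ on every instance
\begin{enumerate}
\item in probability for every independent trigger, if and only if $A_k\to0$;
\item in probability for every trigger, if and only if $\sum_k\lambda_k^q<\infty$;
\item almost surely for every trigger, if and only if $\sum_kA_k<\infty$.
\end{enumerate}
For Problem~\ref{prob:pl}, the conditions on $A_k$ are required for every $c>0$.
\end{cor}

\section{Rates and Moment Thresholds}\label{sec:rates}
Subsection~\ref{sub:poly} evaluates the conditions for polynomial learning rates. Subsection~\ref{sub:mom} determines when any learning rate can satisfy the strongest one.

\subsection{Polynomial Learning Rates}\label{sub:poly}
\begin{cor}\label{cor:poly}
Let $\alpha_k=a(k+1)^{-p}$ with $a>0$ and $0<p\le1$.
\begin{enumerate}
\item Let $p<1$ and $r\ge0$. Then $\tau_j^{\,r}D(\theta_{S_j})\to0$ on every instance of Problem~\ref{prob:pl} exactly under the conditions in Table~\ref{tab:rates}.
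\item We have $D(\theta_{S_j})\to0$ almost surely, for every instance and every trigger, if and only if
\[
\frac1{q-1}<p<1\ \text{ for Problem~\ref{prob:pl}},\qquad
\frac1{q-1}<p<1-\frac1q\ \text{ for Problem~\ref{prob:cvx}}.
\]
\end{enumerate}
\end{cor}

\begin{table}[ht]
\centering
\begin{tabular}{@{}lll@{}}\toprule
Triggers & Mode of convergence & Necessary and sufficient condition\\ \midrule
all independent triggers & in probability & $r<\min\{p/2,\ p-p/q\}$\\
all triggers & in probability & $r<\min\{p/2,\ p-1/q\}$\\
all triggers & almost sure & $r<\min\{p/2,\ p-(1+p)/q\}$\\ \bottomrule
\end{tabular}
\caption{Exact rate exponents of restarted SGD on Problem~\ref{prob:pl}.}
\label{tab:rates}
\end{table}

Consider Problem~\ref{prob:pl} with finite variance and $w\equiv1$. For $p=1/2$, the independence assumption of \citet{patel2017} cannot be removed. For $1/2<p<1$ it can, and the proof of Corollary~\ref{cor:poly} gives $A_k\asymp k^{-p}$. Convergence is then almost sure whenever $\sum_j\tau_j^{-p}<\infty$, and this criterion is exact for deterministic triggers. It holds for any data-dependent trigger with $\tau_j\ge j^2$, and for geometrically growing runs.

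\subsection{Moment Thresholds}\label{sub:mom}
A learning rate that decays slowly admits too many late displacements, and one that decays quickly cannot undo the early ones. With too few moments, no learning rate avoids both, even if it is not monotone.

\begin{cor}\label{cor:mom}
There is a learning rate for which $D(\theta_{S_j})\to0$ almost surely, for every instance and every trigger, if and only if
\[
q>2\ \text{ for Problem~\ref{prob:pl}},\qquad
q>\frac{3+\sqrt5}{2}\ \text{ for Problem~\ref{prob:cvx}}.
\]
At or below these thresholds, every learning rate fails on some instance with the trigger $\tau_j=j$.
\end{cor}

Thus, under the hypotheses of \citet{patel2017} alone, no choice of learning rate upgrades convergence in probability to almost sure convergence. Any additional moment makes such a choice possible.

\section{Conclusions}\label{sec:concl}
We characterized the learning rates for which restarted SGD converges under arbitrary triggers, in probability and almost surely. The characterization gives exact rate exponents for gradient dominated risks and sharp moment thresholds for both problem classes.

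Our necessity statements concern the worst instance in a class, and the examples use noise whose law depends on $\beta$. One future direction is to find the exact conditions for additive noise. Another is to treat risks with non-optimal stationary points, where a restart can move the iterate between basins.

\appendix
\section{Proofs}
Let $W=D^2$ and $\bar\alpha=\sup_k\alpha_k$. Until the end of the proof of Theorem~\ref{thm:suff}, fix $\epsilon>0$. The letter $K$ denotes a finite constant that may change from line to line. It may depend on the instance, the learning rate, the scale and $\epsilon$, but not on $j,k,N,b$ or the trigger.

\begin{lemma}\label{lem:det}
In both problems, $D$ is $1$-Lipschitz, $\norm g\le LD$, $\norm{\nabla W}\le2D$, and
\begin{equation}\label{eq:smooth}
W(y+v)\le W(y)+\langle\nabla W(y),v\rangle+\norm v^2\qquad\text{for all }y,v .
\end{equation}
Let $0<\alpha\le1/L$ and $y=\beta-\alpha g(\beta)$. In Problem~\ref{prob:pl}, $W(y)\le(1-\sigma\alpha)W(\beta)$. In Problem~\ref{prob:cvx}, there is $\mu>0$, independent of $\alpha$ and $\beta$, such that $D(y)\le\max\{D(\beta),\epsilon\}-\mu\alpha$.
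\end{lemma}

\begin{proof}
If $D$ is a distance, then $\nabla W(\beta)=2(\beta-\Pi\beta)$, where $\Pi$ is the projection onto the minimizers, and $g(\Pi\beta)=0$. Otherwise $\nabla W=2g/L$, and smoothness gives $\norm g^2\le2L(R-R^*)$. In either case $\nabla W$ is $2$-Lipschitz, $\norm{\nabla W}\le2D$ and $\norm g\le LD$. The first fact gives \eqref{eq:smooth}. The second shows that $\sqrt{W+\eta}$ is $1$-Lipschitz for all $\eta>0$, and hence so is $D$.

Let $G=\langle\nabla W,g\rangle$. Then $G\ge2\norm g^2/L$, by cocoercivity if $D$ is a distance and with equality otherwise. So \eqref{eq:smooth} gives $W(y)\le W(\beta)-\alpha G(\beta)/2$. In Problem~\ref{prob:pl}, $G\ge2\sigma W$, which proves the claim.

In Problem~\ref{prob:cvx}, $G\ge2(R-R^*)$. By compactness, there is $\mu\in(0,L\epsilon/2]$ with $R-R^*\ge2\mu D$ on $\{D=\epsilon/2\}$. Convexity along the segment from $\Pi\beta$ to $\beta$ extends this to $\{D\ge\epsilon/2\}$. On that set $W(y)\le D(\beta)^2-2\mu\alpha D(\beta)$, so $D(y)\le D(\beta)-\mu\alpha$. Off that set, $D(y)\le\epsilon/2\le\epsilon-\mu\alpha$.
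\end{proof}

\begin{lemma}\label{lem:mom}
In Problem~\ref{prob:pl}, $\E[D(\theta_{j,k})^q\mid\F_{j,0}]\le K(1+D(\theta_{j,0}))^q$ for all $j,k$.
\end{lemma}

\begin{proof}
Let $U=(1+W)^{q/2}$, $\alpha\le1/(2L)$, $y=\beta-\alpha g(\beta)$ and $\xi=\xi(\beta)$. Put
\[
\zeta=\frac{\alpha\norm\xi}{\sqrt{1+W(y)}},\qquad M=-\frac{\alpha\langle\nabla W(y),\xi\rangle}{1+W(y)} .
\]
Then $\E M=0$ and $|M|\le2\zeta$. Since $D(y)\ge D(\beta)/2$, we have $\E\zeta^q\le K\alpha^q$. By \eqref{eq:smooth},
\[
\frac{U(y-\alpha\xi)}{U(y)}\le(1+M+\zeta^2)^{q/2}\le1+\frac q2M+K\big(\zeta^{\min\{q,2\}}+\zeta^q\big).
\]
The last step uses Taylor's theorem if $\zeta\le1/4$, and $(1+\zeta)^q+|M|\le K\zeta^q$ otherwise. Hence $\E U(y-\alpha\xi)\le(1+K\alpha^{\min\{q,2\}})U(y)$.

By Lemma~\ref{lem:det}, $U(y)\le e^{-q\sigma\alpha/4}U(\beta)$ if $W(\beta)\ge1$, and $U(y)\le U(\beta)\le2^{q/2}$ otherwise. Since $q>1$, for all small enough $\alpha$,
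\[
\E U(y-\alpha\xi)\le(1-\sigma\alpha/8)U(\beta)+K\alpha .
\]
This covers all but finitely many steps of a run. Each remaining step multiplies the expectation of $U$ by at most a constant, because $D(y-\alpha\xi)\le(1+L\alpha)D(\beta)+\alpha\norm\xi$ for every $\alpha>0$. The claim follows by induction on $k$.
\end{proof}

The test function is $\psi(x)=\min\{1,(x^2-1)_+^m\}$ for $x\ge0$, with $m$ as in the next lemma. It is nondecreasing, vanishes on $[0,1]$ and equals $1$ on $[\sqrt2,\infty)$.

\begin{lemma}\label{lem:step}
Fix $c_0>0$, $\gamma\in(0,1]$ and an integer $m\ge2+q/\gamma$. Suppose that $b,h>0$, $x\in[0,\sqrt2)$ and $y\in\mathbb{R}^d$ satisfy
\begin{equation}\label{eq:drift}
D(y)/b\le\max\{x,1\}-c_0h^{2-\gamma}.
\end{equation}
If $X$ is a centered random vector with $\E\norm X^q\le C(hb)^q$, then
\[
\E\,\psi\big(D(y+X)/b\big)\le\psi(x)+Kh^q,
\]
where $K$ depends only on $c_0,\gamma,m,q$ and $C$.
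\end{lemma}

\begin{proof}
Since $\psi\le1$, we may assume $h\le1$. Let $z=D(y)/b<\sqrt2$, $s=(z^2-1)_+\le1$ and $\delta=c_0h^{2-\gamma}$. If $s>0$, then $z>1$, so \eqref{eq:drift} forces $x\ge z+\delta$ and $x^2-1\ge s+\delta$. Thus, whether or not $s>0$,
\begin{equation}\label{eq:gain}
s^m+\delta s^{m-1}\le\psi(x).
\end{equation}
Let $\zeta=\norm X/b$ and $M=\langle\nabla W(y),X\rangle/b^2$. Then $\E M=0$ and $|M|\le3\zeta$, and \eqref{eq:smooth} gives $W(y+X)/b^2-1\le s+M+\zeta^2$. We claim that
\begin{equation}\label{eq:taylor}
\psi\big(D(y+X)/b\big)\le s^m+ms^{m-1}M+K\big(s^{m-2}\zeta^2\ind\{\zeta\le1\}+\zeta^q\big).
\end{equation}
For $\zeta\le1$, apply Taylor's bound $(s+\Delta)_+^m\le s^m+ms^{m-1}\Delta+K(s^{m-2}\Delta^2+|\Delta|^m)$ with $\Delta=M+\zeta^2$, and use $|\Delta|\le4\zeta$, $s\le1$ and $m\ge q$. For $\zeta>1$, the left side is at most $\zeta^q$ and $|ms^{m-1}M|\le3m\zeta^q$. This proves \eqref{eq:taylor}.

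If $q\le2$, then $\zeta^2\ind\{\zeta\le1\}\le\zeta^q$, and the lemma follows from \eqref{eq:gain} and \eqref{eq:taylor}. If $q>2$, the expectation of \eqref{eq:taylor} is at most $s^m+K_1s^{m-2}h^2+K_1h^q$ for some constant $K_1$. When $s\ge K_1h^2/\delta$, the middle term is at most $\delta s^{m-1}$. Otherwise $s\le(K_1/c_0)h^\gamma$, and the middle term is at most $Kh^{\gamma(m-2)}\le Kh^q$. In both cases \eqref{eq:gain} completes the proof.
\end{proof}

\begin{lemma}\label{lem:run}
There are $m$, $k_0\ge1$, $\nu>0$ and $K$ with the following property. Let $b\ge\epsilon$, let $N$ be a positive $\F_{j,0}$-measurable integer, and let $\tau\ge N$ be a finite stopping time for $(\F_{j,k})_k$. Write $D_k=D(\theta_{j,k})$ and $\E_j=\E[\,\cdot\mid\F_{j,0}]$. In Problem~\ref{prob:pl}, if $N\ge k_0$, then
\begin{equation}\label{eq:run1}
\E_j\,\psi\Big(\frac{D_\tau}{bw_\tau}\Big)\le\frac K{b^q}\Big((1+D_0)^qA_N+\E_j\sum_{N\le k<\tau}\lambda_k^q\big(1+\min\{D_k,b\}\big)^q\Big).
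\end{equation}
In Problem~\ref{prob:cvx}, with $Q(b,N)=\sum_{k<N}\alpha_k^q\big(b+\nu(t_N-t_{k+1})\big)^{-q}$,
\begin{equation}\label{eq:run2}
\E_j\,\psi\Big(\frac{D_\tau}{b}\Big)\le\psi\Big(\frac{D_0}{b+\nu t_N}\Big)+KQ(b,N)+\frac K{b^q}\,\E_j\sum_{N\le k<\tau}\alpha_k^q .
\end{equation}
\end{lemma}

\begin{proof}
In each case we choose an $\F_{j,0}$-measurable barrier $(b_k)$ and put $x_k=D_k/b_k$, $\bar x_k=\max\{x_k,1\}$ and $y_k=\theta_{j,k}-\alpha_kg(\theta_{j,k})$. We also choose $h_k$ so that $\theta_{j,k+1}-y_k$ has conditional $q$th moment at most $C(h_kb_{k+1})^q$.

Suppose that, for all $k\ge n$ and fixed $c_0,\gamma$, condition \eqref{eq:drift} holds for $(b,h,x,y)=(b_{k+1},h_k,x_k,y_k)$ whenever $x_k<\sqrt2$. Since $\psi(x_k)=1$ when $x_k\ge\sqrt2$, Lemma~\ref{lem:step} gives
\[
\E[\psi(x_{k+1})\mid\F_{j,k}]\le\psi(x_k)+Kh_k^q\ind\{x_k<\sqrt2\}.
\]
Stop at $\min\{\tau,T\}$ and let $T\to\infty$. If $\tau\ge n$, bounded and monotone convergence yield
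\begin{equation}\label{eq:stop}
\E_j\psi(x_\tau)\le\E_j\psi(x_n)+K\,\E_j\sum_{n\le k<\tau}h_k^q\ind\{x_k<\sqrt2\}.
\end{equation}

\emph{Problem~\ref{prob:cvx}.} Take $\nu=\mu/4$, $b_k=b+\nu(t_N-t_k)_+$ and $h_k=\alpha_k/b_{k+1}$. If $x_k<\sqrt2$, Lemma~\ref{lem:det} gives
\[
D(y_k)\le\bar x_kb_k-\mu\alpha_k\le\bar x_kb_{k+1}+(\sqrt2\nu-\mu)\alpha_k\le\bar x_kb_{k+1}-\mu\alpha_k/2 .
\]
This is \eqref{eq:drift} with $\gamma=1$, and \eqref{eq:stop} with $n=0$ gives \eqref{eq:run2}.

\emph{Problem~\ref{prob:pl}.} Take $\nu=\sigma/8$, $b_k=bw_ke^{\nu(t_N-t_k)_+}$ and $h_k=\alpha_k(1+D_k)/b_{k+1}$. Choose $k_0$ so that $\alpha_k\le\min\{1/L,1/\sigma\}$ and $w_k/w_{k+1}\le e^{\nu\alpha_k}$ for $k\ge k_0$. For such $k$ we have $b_k/b_{k+1}\le e^{\sigma\alpha_k/4}$ and $D(y_k)\le e^{-\sigma\alpha_k/2}D_k$. Hence
\[
D(y_k)/b_{k+1}\le\bar x_ke^{-\sigma\alpha_k/4}\le\bar x_k-\sigma\alpha_k/8 .
\]
If $x_k<\sqrt2$, then \eqref{eq:scale} gives $h_k\le\alpha_k/(\epsilon w_{k+1})+K\alpha_k\le K\alpha_k^{1-\kappa}$. So \eqref{eq:drift} holds with $\gamma=2-1/(1-\kappa)\in(0,1]$, and \eqref{eq:stop} holds with $n=k_0$.

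We bound its terms, recalling that $c=q\nu$. Since $\psi(x)\le x^q$ and $A_N\ge\lambda_0^qe^{-ct_N}$, Lemma~\ref{lem:mom} gives $\E_j\psi(x_{k_0})\le Kb^{-q}(1+D_0)^qA_N$. For $k<N$,
\[
h_k^q=b^{-q}\lambda_k^q\,\phi(t_N-t_{k+1})(1+D_k)^q,
\]
so by Lemma~\ref{lem:mom} the expected sum of these terms obeys the same bound. For $k\ge N$, we have $h_k^q=b^{-q}\lambda_k^q(1+D_k)^q$, and $x_k<\sqrt2$ implies $D_k<\sqrt2b$. This proves \eqref{eq:run1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Each fixed summand of $A_k$ tends to zero as $k\to\infty$. If $\sum_k\lambda_k^q<\infty$, then $A_k\to0$ by dominated convergence. If $w\equiv1$, the summands with $i\ge n$ total at most
\[
\sup_{i\ge n}\alpha_i^{q-1}\sum_{i<k}\alpha_i\phi(t_k-t_{i+1})\le\sup_{i\ge n}\alpha_i^{q-1}\Big(\bar\alpha+\int_0^\infty\phi\Big),
\]
so again $A_k\to0$. We may therefore use $A_k\to0$ in every part. We also use $D(\theta_{j,0})\le Y_j$. Below, $\eta_j$ denotes a nonnegative deterministic sequence tending to zero.

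\emph{Parts 1 and 2 for Problem~\ref{prob:pl}.} If $X\ge0$ and $\E\psi(X/b)\le(v/b)^q$ for all $b\ge\epsilon$, then
\begin{equation}\label{eq:weak}
\E X=\sqrt2\int_0^\infty\Prb[X\ge\sqrt2b]\,db\le\sqrt2\Big(\epsilon+\frac{qv}{q-1}\Big).
\end{equation}
Let $\tau'=\max\{\tau_{j+1},k_0\}$ and $N_j=\max\{j+1,k_0\}$, so that $\tau'\ge N_j$.

In Part 1, use \eqref{eq:run1} with deterministic $\tau=N\ge N_j$, and apply \eqref{eq:weak} conditionally on $\F_{j,0}$. This gives
\[
\E[D(\theta_{j,N})/w_N]\le\sqrt2\epsilon+KA_N^{1/q}(1+\E Y_j).
\]
By independence, $\E[D(\theta_{j,\tau'})/w_{\tau'}]$ is the average of the left side over the law of $\tau'$.

In Part 2, use \eqref{eq:run1} with $N=N_j$ and $\tau=\tau'$. By Lemma~\ref{lem:mom}, its right side is at most $Kb^{-q}(1+Y_j)^q(A_{N_j}+\sum_{k\ge N_j}\lambda_k^q)$, so \eqref{eq:weak} applies again. In both parts we obtain
\[
\E[D(\theta_{j,\tau'})/w_{\tau'}]\le\sqrt2\epsilon+\eta_j(1+\E Y_j).
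\]
Since $Y_{j+1}\le D(\theta_{j,\tau'})/w_{\tau'}+\sum_{k<k_0}D(\theta_{j,k})/w_k$, induction and Lemma~\ref{lem:mom} show that every $\E Y_j$ is finite. For $j\ge k_0$ we have $\tau'=\tau_{j+1}$, so $\E Y_{j+1}\le\sqrt2\epsilon+\eta_j(1+\E Y_j)$. Hence $\limsup_j\E Y_j\le\sqrt2\epsilon$. As $\epsilon$ is arbitrary, $\E Y_j\to0$.

\emph{Parts 1 and 2 for Problem~\ref{prob:cvx}.} Let $F_j(b)=\E\psi(Y_j/b)$. In Part 1, use \eqref{eq:run2} with deterministic $\tau=N>j$ and average over the law of $\tau_{j+1}$. In Part 2, use it with $N=j+1$ and $\tau=\tau_{j+1}$. In both parts, for $b\ge\epsilon$,
\begin{equation}\label{eq:F}
F_{j+1}(b)\le\sup_{N>j}\big\{F_j(b+\nu t_N)+KQ(b,N)+\eta_jb^{-q}\big\}.
\end{equation}
The function $t\mapsto(b+\nu t)^{-q}$ changes by a bounded factor over intervals of length $\bar\alpha$, uniformly in $b\ge\epsilon$. Since $t_N\ge\alpha_0$, it follows that
\[
Q(b,N)+b^{-q}\le K\int_0^{t_N}(b+\nu t)^{-q}\,dt\le K\big(b^{1-q}-(b+\nu t_N)^{1-q}\big).
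\]
Also $F_0(b)\le(Y_0/b)^{q-1}$. So induction in \eqref{eq:F} shows that, for a large enough constant $K'$,
\[
F_j(b)\le K'b^{1-q}\qquad\text{for all }j\ge0\text{ and }b\ge\epsilon .
\]
Substituting this into \eqref{eq:F} and using $Q(\epsilon,N)\le KA_N$,
\[
\Prb[Y_{j+1}\ge\sqrt2\epsilon]\le F_{j+1}(\epsilon)\le\sup_{N>j}\big\{K'(\nu t_N)^{1-q}+KA_N\big\}+\eta_j\epsilon^{-q}\to0 .
\]

\emph{Part 3.} Let $X_j=\psi(Y_j/\epsilon)$. For $j\ge k_0$, apply Lemma~\ref{lem:run} with $b=\epsilon$, $N=\tau_j$ and $\tau=\tau_{j+1}$. In both problems,
\[
\E_jX_{j+1}\le X_j+e_j,\qquad e_j:=KA_{\tau_j}+K\,\E_j\sum_{\tau_j\le k<\tau_{j+1}}\lambda_k^q .
\]
For Problem~\ref{prob:cvx}, this follows directly from \eqref{eq:run2}. For Problem~\ref{prob:pl}, it follows from \eqref{eq:run1} when $Y_j<\sqrt2\epsilon$, and from $X_j=1$ otherwise.

The intervals $[\tau_j,\tau_{j+1})$ are disjoint, so the second terms of the $e_j$ have total expectation at most $K\sum_k\lambda_k^q$. Hence $\sum_je_j<\infty$ almost surely on $E=\{\sum_jA_{\tau_j}<\infty\}$. The theorem of \citet{robbins1971} states that, for nonnegative adapted sequences with $\E_jX_{j+1}\le X_j+e_j$, the sequence $X_j$ converges almost surely on $\{\sum_je_j<\infty\}$. By Part 2 the limit is zero. Thus $\limsup_jY_j\le\sqrt2\epsilon$ almost surely on $E$, and we let $\epsilon\to0$ along a sequence.
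\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
\emph{The instances.} Choose $\sigma\in(0,1]$ with $\sigma\bar\alpha\le1/2$ and, for Problem~\ref{prob:pl}, $2q\sigma\le c$. Write $\beta=(u,x)$, start at $(1,0)$, and let
\[
R(u,x)=\frac\sigma2u^2+\sigma f(x),\qquad
f(x)=\begin{cases}x^2/2&\text{for Problem~\ref{prob:pl}},\\ \sqrt{1+x^2}&\text{for Problem~\ref{prob:cvx}}.\end{cases}
\]
Then $L=\sigma$ and $D(\beta)=\norm\beta\ge|x|$. The coordinate $u$ will serve as a clock.

The products $\Gamma_k=\prod_{i<k}(1-\sigma\alpha_i)$ decrease strictly from $1$ to $0$. Let $\mathcal U$ be the set of all finite products of the $\Gamma_k$, with repetitions allowed. Only finitely many elements of $\mathcal U$ exceed any given positive number. So there are smooth functions $\chi_v:\mathbb{R}\to[0,1]$, for $v\in\mathcal U$, with disjoint compact supports and with $\chi_v=1$ near $v$. Choose $\delta_v>0$ with $\delta_v\sup|\chi_v'|\le1$.

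Let $Z=(I,V,\Phi)$ have independent coordinates. Here $I$ takes values in $\mathcal U$ and gives each of them positive probability, $V$ is uniform on $(0,1]$, and $\Phi$ is uniform on $[0,2\pi]$. We will choose amplitudes $H_v=H_v(I,V)\ge0$ with $\E H_v^q\le2^q$, of which only finitely many are nonzero for each $(I,V)$. Set
\[
l(Z,\beta)=R(u,x)+\sum_{v\in\mathcal U}H_v\,\chi_v(u)\,\delta_v\sin(x/\delta_v+\Phi).
\]
This loss is infinitely differentiable in $\beta$. At each $\beta$, at most one summand has a nonzero value or gradient. That summand and its gradient have mean zero, and the gradient has norm at most $H_v$. Hence we have an instance with risk $R$ and $\E\norm{\xi(\beta)}^q\le2^q$.

For $u\in\mathcal U$, the noise equals $(0,H_u\cos(x/\delta_u+\Phi))$. By induction, the iterates $\theta_{j,k}=(u_{j,k},x_{j,k})$ satisfy $u_{j,k}=u_{j,0}\Gamma_k\in\mathcal U$. We say that step $(j,k)$ is a \emph{shock} if its amplitude $H=H_{u_{j,k}}(I_{j,k+1},V_{j,k+1})$ is nonzero.

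The triggers below depend only on the $(I,V)$ coordinates of the data. Condition on all these coordinates and on the phases in $\F_{j,k}$. The angle in step $(j,k)$ is then uniform modulo $2\pi$. Its cosine is at least $1/2$ with probability $1/3$, and at most $-1/2$ with probability $1/3$. Whatever the sign of the noiseless update, it follows that
\begin{equation}\label{eq:kick}
|x_{j,k+1}|\ge\alpha_kH/2\quad\text{with conditional probability at least }1/3 .
\end{equation}

\emph{Part 1.} The values $u_{j,i}$, for $j\ge0$ and $0\le i<\tau_{j+1}$, are deterministic and distinct. Put
\[
z_{j,i}=\lambda_i\,\phi(t_{\tau_{j+1}}-t_{i+1})^{1/q},\qquad
H_{u_{j,i}}=\frac2{z_{j,i}}\ind\{V\le z_{j,i}^q\},
\]
and let all other amplitudes be zero. The moment bound is immediate. Since $\lambda_i\to0$ and $t_{\tau_{j+1}}\to\infty$, we have $\max_iz_{j,i}\to0$, so only finitely many amplitudes are nonzero for each $V$.

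The shocks in run $j$ occur independently of each other and of $\F_{j,0}$, and $\sum_iz_{j,i}^q=A_{\tau_{j+1}}$. So the run contains a shock with probability at least
\[
1-\exp(-\min\{1,A_{\tau_{j+1}}\})\ge\tfrac12\min\{1,A_{\tau_{j+1}}\}.
\]
Let $i$ be the index of its last shock, which depends only on the $V$ coordinates, and let $T=t_{\tau_{j+1}}-t_{i+1}$. By \eqref{eq:kick}, $|x_{j,i+1}|\ge w_{i+1}\phi(T)^{-1/q}$ with conditional probability at least $1/3$. The remaining steps of the run are noiseless. For Problem~\ref{prob:pl}, they multiply $|x|$ by at least $e^{-2\sigma T}$, which leaves at least $w_{i+1}e^{(c/q-2\sigma)T}\ge w_{\tau_{j+1}}$. For Problem~\ref{prob:cvx}, they reduce $|x|$ by at most $\sigma T$, which leaves at least $1+T-\sigma T\ge1$. In both cases $Y_{j+1}\ge1$, which proves the bound. The final assertion follows from L\'evy's conditional Borel--Cantelli lemma.

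\emph{Part 2.} Put $H_v=(2/\lambda_k)\ind\{V\le\lambda_k^q\}$ if $v=I\Gamma_k$ for some $k$, which is then unique, and put $H_v=0$ otherwise. Conditioning on $I$ gives the moment bound, and $\lambda_k\to0$ gives the finiteness requirement. Define
\[
\tau_{j+1}=1+\min\{k\ge\tau_j:\ I_{j,k+1}=u_{j,0},\ V_{j,k+1}\le\lambda_k^q\},\qquad u_{j,0}=\prod_{i=1}^{j}\Gamma_{\tau_i}.
\]
Given $\F_{j,0}$ and $u_{j,0}=v$, the events in this minimum are independent, with probabilities $\Prb[I=v]\min\{1,\lambda_k^q\}$. These have infinite sum, so $\tau_{j+1}$ is almost surely finite. The last step of run $j$, with index $k=\tau_{j+1}-1$, has $\alpha_kH/2=w_{\tau_{j+1}}$. Hence \eqref{eq:kick} gives $\Prb[Y_{j+1}\ge1]\ge1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency follows from Theorem~\ref{thm:suff}. For Part 3, note that $\lambda_k^q\le A_{k+1}$, and that $\sum_jA_{\tau_j}\le\sum_kA_k$ because the $\tau_j$ are distinct. Necessity in Parts 1 and 3 follows from Part 1 of Theorem~\ref{thm:nec} with $\tau_j=j$. Necessity in Part 2 follows from Part 2 of that theorem.
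\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $p<1$ and $0\le r<p/2$, with $r=0$ for Problem~\ref{prob:cvx}. Then $w_k=(k+1)^{-r}$ satisfies \eqref{eq:scale} with $\kappa=r/p$, and $\lambda_k\asymp k^{r-p}$. Split $A_k$ at $i=k/2$. For $k/2\le i<k$ we have $\lambda_i^q/\alpha_i\asymp k^{p-q(p-r)}$, and the Riemann sums $\sum_{k/2\le i<k}\alpha_i\phi(t_k-t_{i+1})$ tend to $\int_0^\infty\phi$. For $i<k/2$ we have $t_k-t_{i+1}\asymp k^{1-p}$. Therefore
\begin{align*}
A_k&\asymp k^{p-q(p-r)}&&\text{for Problem~\ref{prob:pl} and every }c>0,\\
A_k&\asymp k^{-p(q-1)}+k^{-q(1-p)}&&\text{for Problem~\ref{prob:cvx}, if }pq>1 .
\end{align*}
If $pq\le1$, then $\sum_kA_k\ge\sum_k\alpha_k^q=\infty$. Corollary~\ref{cor:iff} now gives Part 1 for $r<p/2$ and Part 2 for $p<1$.

For $p=1$ and $w\equiv1$, we have $A_k\ge\alpha_0^q\phi(a+a\log k)$. This is not summable for Problem~\ref{prob:cvx}, nor for Problem~\ref{prob:pl} with $c\le1/a$. This completes Part 2.

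It remains to exclude $r\ge p/2$. Take $d=1$, $l(Z,\beta)=\beta^2/2+Z\beta$ with $Z$ standard normal, and $\tau_j=j$. Then $\theta_{S_j}$ is Gaussian. Once $t_j>1/2$, its variance is at least
\[
\sum_{i<j}\alpha_i^2\prod_{i<n<j}(1-\alpha_n)^2\ \ge\ \frac14\sum_{i<j:\ t_j-t_{i+1}\le1/2}\alpha_i^2\ \ge\ \frac{\alpha_j}8 .
\]
So $j^r\theta_{S_j}$ does not tend to zero in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mom}]
The two intervals in Part 2 of Corollary~\ref{cor:poly} are nonempty when $q>2$ and when $q^2-3q+1>0$, respectively. This proves sufficiency. By Part 1 of Theorem~\ref{thm:nec}, it remains to show that $\sum_kA_k<\infty$, with $w\equiv1$, forces these inequalities.

Let $I_\ell=\{i:\ell\le t_i<\ell+1\}$ and $n_\ell=|I_\ell|$. For large $\ell$, \eqref{eq:lr} gives $1\le n_\ell<\infty$ and $\sum_{i\in I_\ell}\alpha_i\ge1/2$. By H\"older's inequality, $\sum_{i\in I_\ell}\alpha_i^q\ge2^{-q}n_\ell^{1-q}$. Thus $A_k\ge\phi(2)2^{-q}n_\ell^{1-q}$ for $k\in I_{\ell+1}$. Summing over large $\ell$,
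\begin{equation}\label{eq:blocks}
\sum_\ell n_{\ell+1}n_\ell^{1-q}<\infty .
\end{equation}
If $q\le2$, this implies $n_{\ell+1}/n_\ell\to0$, which is impossible for positive integers. Hence $q>2$ in both problems.

For Problem~\ref{prob:cvx}, we also have $A_k\ge\alpha_0^q(1+t_k)^{-q}$, so $\sum_{\ell\ge1}n_\ell\ell^{-q}<\infty$. Hence $\sum_{\ell=M}^{2M-1}n_\ell\le M^q$ for large $M$. In particular $n_M\le M^q$, and the geometric mean $G_M$ of $n_M,\dots,n_{2M-1}$ is at most $M^{q-1}$. By the inequality of arithmetic and geometric means,
\[
\sum_{\ell=M}^{2M-1}n_{\ell+1}n_\ell^{1-q}\ \ge\ M\Big(\frac{n_{2M}}{n_M}\Big)^{1/M}G_M^{2-q}\ \ge\ M^{-q/M}M^{1-(q-1)(q-2)} .
\]
The left side tends to zero by \eqref{eq:blocks}, while $M^{-q/M}\to1$. Therefore $(q-1)(q-2)>1$, that is, $q>(3+\sqrt5)/2$.
\end{proof}

\end{document}
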